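\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,times,enumitem,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Running Example}

\title{Contest Design with Managerial Discretion\\ and a Private Candidate Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A manager of known ability privately observes the best available candidate, hires him or anyone weaker, and then competes with her hire for a fixed share of their total output. The principal commits beforehand to one rule for dividing this prize. For every distribution of the best candidate's ability, we show that the maximum expected output over all contest success functions and all pure or mixed equilibria is the value of a one-agent delegation problem. This value bounds output at every noise level and is attained when performance can be measured exactly. If the best candidate's ability has a nonincreasing density, the same rule is always optimal: the manager has first claim on the prize, up to an amount set by her own performance, and the new hire keeps the rest. When noise is small, a perturbation of this rule yields nearly the same output in every equilibrium. Head starts fail in that limit. With quadratic costs, at most one agent works, and if the best candidate is less than twice as able as the manager, the optimal head start is a handicap under which the ability of her hire tends to zero.
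\end{abstract}

\clearpage

\begin{quote}
\emph{``If each of us hires people who are smaller than we are, we shall become a company of dwarfs.''}

\hfill ---David Ogilvy, \emph{Ogilvy on Advertising}
\end{quote}

\section{Introduction}

An employee who chooses her colleagues is often choosing her competitors. When rewards depend on relative performance, she has a reason to choose badly \citep{Carmichael1988,Lazear1995}. \citet{XiaoZaman2026} bring this problem into contest theory. In their model, a manager hires a coworker and then faces him in a \citet{LazearRosen1981} tournament whose prize is a share of total output. They show that, when performance evaluation is noisy enough, the optimal head start makes her hire the strongest candidate.

Two features of that analysis leave the firm's design problem open. First, the principal knows how able the strongest candidate is, and the head start is computed from this number. Yet hiring is delegated because the principal does not know who has applied. Second, the principal can bias a given tournament but cannot change its form. It is therefore not known how much competition a firm can sustain when one contestant selects the other, or whether a head start is the right way to protect the incumbent.

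We answer both questions. We keep the technology and timing of \citet{XiaoZaman2026}. The prize is a share $\alpha$ of output, the principal knows the manager's ability and commits to one rule before hiring, and the two agents choose efforts simultaneously, knowing each other's abilities. We let the manager privately observe the ability $s$ of the best candidate and hire any ability in $[0,s]$. We let the principal choose any contest success function, and we allow mixed equilibria.

Our main result (Propositions~\ref{prop:frontier} and~\ref{prop:optimal}) is that this problem, with the equilibrium selected by the principal, reduces exactly to a delegation problem with one agent. The principal can do no better than to let the new hire choose from a menu of efforts as if he were paid the piece rate $\alpha$, and to spend the rent he would have earned on extra effort by the manager. This upper bound holds for every noise structure. With exact measurement, every such menu can be implemented by a contest in which the best candidate is hired. Moreover, every optimal contest gives the manager the same payoff whomever she hires.

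The solution has a simple form for a large class of distributions. In the \emph{priority contest}, the manager is paid out of the prize first, up to an amount that depends only on her own performance, and the new hire receives what remains. The incumbent is thus senior in the sense in which a creditor is senior. This rule uses no information about the candidates, and it is optimal whenever $s$ has a nonincreasing density. For smooth densities we give a necessary and sufficient condition for its optimality, and a condition under which it suffices to add minimum performance standards (Proposition~\ref{prop:priority}). Giving the manager a small stake in output makes the equilibrium unique, makes her strictly prefer better candidates, and makes the outcome robust to small noise (Proposition~\ref{prop:robust}).

Head starts behave very differently. With quadratic costs, as noise vanishes, no head start keeps both agents working. If the best candidate is less than twice as able as the manager, the optimal head start becomes a handicap, and the ability of her hire tends to zero (Proposition~\ref{prop:headstart}). The conclusion that the optimal head start eliminates hiring sabotage is therefore reversed when evaluation is precise.

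\citet{Carmichael1988}, \citet{FriebelRaith2004}, and \citet{Sengupta2004} study how tenure and other protections for incumbents affect recruiting. In our setting, insulating the incumbent is a property of every optimal contest, and it is compatible with making her work harder than a piece rate would. The contest design literature optimizes over biases \citep{FuWu2020} and over entire success functions \citep{LetinaLiuNetzer2023}, and \citet{GershkovLiSchweinzer2009} study tournaments for shares of team output. In these papers no contestant chooses another. \citet{ArmstrongVickers2010} and \citet{GanLi2026} study an agent who can hide some of her options, but there the option chosen does not become her opponent.

Our methods draw on several sources. Two-player contests are strategically zero-sum in the sense of \citet{MoulinVial1978}; see \citet{SandomirskiyWincelberg2026} and \citet{KuangLu2026} for recent uses of this kind of structure. The observation that one outcome must deter two possible deviators is central to partnerships \citep{Holmstrom1982,LegrosMatthews1993} and to two-agent implementation \citep{MooreRepullo1990,DuttaSen1991}. The problem we arrive at is a stochastic version of that of \citet{Holmstrom1984}. Its description by convex functions, and the geometric argument for interval menus, follow \citet{Kleiner2026}; see also \citet{KovacMylovanov2009}, \citet{AmadorBagwell2013}, \citet{KleinerMoldovanuStrack2021}, and \citet{KartikKleinerVanWeelden2021}. Our contribution is the equivalence between that problem and contest design with a chosen rival, together with the contests that solve it. The small-noise analysis uses arguments familiar from all-pay contests \citep{Siegel2009,Ewerhart2017,BettoThomas2024}.

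\section{The Model}

\subsection{Setup}

A principal employs a manager $m$ (she) of known ability $\theta_m>0$, who fills one vacancy with a new hire $n$ (he). The manager privately observes the ability $s$ of the best candidate, drawn from a distribution $F$ on $[0,\bar\theta]$. She can hire any ability $\theta\in[0,s]$. An agent of ability $\theta>0$ who exerts effort $e\geq0$ bears the cost $c(e)/\theta$. An agent of ability zero can only choose $e=0$, and we read $0/0$ as $0$ throughout. The function $c$ is continuously differentiable and strictly convex, with $c(0)=c'(0)=0$ and $c'(e)\to\infty$ as $e\to\infty$.

Expected output is $e_m+e_n$. The agents divide a prize equal to a share $\alpha\in(0,1)$ of output, and the principal keeps the rest.\footnote{The principal's payoff does not depend on the division, so the division can rest on evaluations that are not verifiable \citep{Malcomson1984}.} We hold $\alpha$ fixed until Section~\ref{sec:payout}. A \emph{contest} is a Borel function $p:\mathbb R_+^2\to[0,1]$, which gives the manager's probability of winning or, equivalently, her share of the prize. Expected payoffs are
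\begin{align*}
u_m&=\alpha(e_m+e_n)\,p(e_m,e_n)-c(e_m)/\theta_m,\\
u_n&=\alpha(e_m+e_n)\,[1-p(e_m,e_n)]-c(e_n)/\theta .
\end{align*}
Any rule that divides the prize on the basis of noisy signals defines a contest, provided that expected payments are nonnegative. Noise therefore only restricts the set of available contests. With exact measurement, all contests are available.

\begin{example}[Head Start]\label{ex:headstart}
Let $p=G((e_m-e_n+h)/\sigma)$, where $G$ is a continuous distribution function, $\sigma>0$ measures noise, and $h\in\mathbb R$ is the manager's head start. This is the tournament of \citet{XiaoZaman2026}.
\end{example}

\begin{example}[Piece Rate]
The lottery contest $p=e_m/(e_m+e_n)$ pays each agent $\alpha$ per unit of his or her own effort.
\end{example}

The principal first commits to $p$. The manager then observes $s$ and hires. Finally, the two agents choose efforts simultaneously in the tournament subgame $\Gamma(\theta)$, where abilities are common knowledge. The new hire does not see the rejected candidates, and payoffs in $\Gamma(\theta)$ do not involve $s$, so we let continuation play depend on $\theta$ alone.

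An \emph{equilibrium} specifies a Nash equilibrium $(\mu_\theta,\nu_\theta)$ of each $\Gamma(\theta)$, with payoffs $U_m(\theta)$ and $U_n(\theta)$, and for each $s$ a hire $\theta^*(s)$ that maximizes $U_m$ on $[0,s]$. Here $\mu_\theta$ and $\nu_\theta$ are distributions of $e_m$ and $e_n$ with finite expected cost, and all selections are measurable. Let $Y(s)$ be expected output when the best candidate is $s$. A contest and an equilibrium are \emph{optimal} if they maximize $\int Y\,dF$.

\subsection{Tournament Stage}

Define the manager's \emph{deficit}
\[
\rho(e)=c(e)/\theta_m-\alpha e,
\]
the amount by which her cost exceeds her own contribution to the prize. In every contest,
\begin{equation}\label{eq:sum}
u_m+u_n=-\rho(e_m)+\alpha e_n-c(e_n)/\theta .
\end{equation}
Each agent can secure a nonnegative payoff by exerting no effort, so $U_m,U_n\geq0$. Given an equilibrium, write
\[
x(\theta)=\E_{\nu_\theta}[e_n],\qquad K(\theta)=\E_{\nu_\theta}[c(e_n)],\qquad T(\theta)=\alpha x(\theta)-U_m(\theta).
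\]

\begin{lemma}\label{lem:tournament}
In every equilibrium of every contest, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $\theta>0$ and $\theta'\geq0$,
\begin{equation}\label{eq:ic}
T(\theta)-K(\theta)/\theta\ \geq\ T(\theta')-K(\theta')/\theta .
\end{equation}
\item $K$ is nondecreasing, and for $0<\theta'<\theta$,
\begin{equation}\label{eq:equiv}
U_m(\theta)-U_m(\theta')=\left[\alpha x(r)-\frac{K(r)}{r}\right]_{r=\theta'}^{r=\theta}-\int_{\theta'}^{\theta}\frac{K(r)}{r^2}\,dr .
\end{equation}
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}. Suppose that the manager works as if her rival had ability $\theta$, while he works as if he had ability $\theta'$. The rule cannot tell who has deviated, and it must give the prize to someone. Deterring both deviations requires \eqref{eq:ic}, which is the incentive constraint of a screening problem with transfers $T$. Thus, although the manager knows her rival's ability, she fares like an uninformed employer who values his effort at $\alpha$ per unit.

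\begin{remark}
Equation~\eqref{eq:equiv} is a payoff equivalence formula in the manner of \citet{Myerson1981}: the contest affects the manager's ranking of candidates only through their efforts. If those efforts are deterministic and differentiable in ability, then $U_m'=[\alpha-c'(x)/\theta]\,x'$. The condition $c'(e_n)=\alpha\theta$ that \citet{XiaoZaman2026} derive for an interior hire is a special case.
\end{remark}

\subsection{Hiring Stage}

Every ability that is ever hired belongs to
\[
\Theta^*=\{\theta\in[0,\bar\theta]: U_m(\theta)\geq U_m(\theta')\text{ for all }\theta'\leq\theta\},
\]
a set that contains $0$.

\begin{lemma}\label{lem:hiring}
If $\theta\in\Theta^*$ and $\theta'<\theta$, then $x(\theta)\geq x(\theta')$, and
\begin{equation}\label{eq:down}
\alpha r\,x(\theta)-K(\theta)\ \geq\ \alpha r\,x(\theta')-K(\theta')\qquad\text{for all }r\geq\theta .
\end{equation}
\end{lemma}

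Taking $r=\theta$, a candidate is hired only if, at the piece rate $\alpha$, he would weakly prefer his own effort to that of any weaker candidate. Steeper incentives would come at the manager's expense, and she would avoid them by hiring someone else.

\section{Optimal Contest}

Let $z(\theta)$ be the effort chosen at the piece rate $\alpha$, so that $c'(z(\theta))=\alpha\theta$. Define
\[
\Psi^*(\theta)=\max_{e\geq0}\{\alpha\theta e-c(e)\},\qquad R^*(\theta)=\Psi^*(\theta)/\theta .
\]
Thus $R^*(\theta)$ is the rent earned at that piece rate. For $R\geq0$, let $\phi(R)$ be the largest solution of $\rho(e)=R$. This is the highest effort at which the manager breaks even if she receives her own contribution to the prize plus $R$.

Let $\C$ be the set of convex functions $\Psi:[0,\infty)\to\mathbb R$ with $0\leq\Psi\leq\Psi^*$. Writing $\Psi'$ for the right derivative, define
\begin{equation}\label{eq:Y}
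Y_\Psi(s)=\frac{\Psi'(s)}{\alpha}+\phi\!\left(\frac{\Psi(s)}{s}\right).
\end{equation}
To interpret these objects, suppose that a single agent is paid the piece rate $\alpha$ and chooses from a menu of effort lotteries that includes zero effort. His rent multiplied by his ability is then a function $\Psi\in\C$ \citep[cf.][Lemma~1]{Kleiner2026}. The first term of \eqref{eq:Y} is his expected effort. The second is the effort that his rent can buy from the manager.

\begin{proposition}\label{prop:frontier}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every contest and every equilibrium, there is $\Psi\in\C$ such that $Y(s)\leq Y_\Psi(s)$ for all $s\in[0,\bar\theta]$.
\item For every $\Psi\in\C$, there are a contest and an equilibrium such that $\theta^*(s)=s$ and $Y(s)=Y_\Psi(s)$ for all $s\in[0,\bar\theta]$. The contest can be taken nondecreasing in $e_m$ and nonincreasing in $e_n$.
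\end{enumerate}
\end{proposition}

Part (i) does not assume that the manager hires the best candidate. Together, the two parts show that any contest with hiring sabotage is weakly improved upon, for every pool, by one without it. They also solve the principal's problem.

\begin{proposition}\label{prop:optimal}
For every $F$, an optimal contest and equilibrium exist, and their expected output is
\begin{equation}\label{eq:program}
\max_{\Psi\in\C}\ \int\left[\frac{\Psi'(s)}{\alpha}+\phi\!\left(\frac{\Psi(s)}{s}\right)\right]dF(s).
\end{equation}
Any two maximizers agree $F$-almost everywhere. In every optimal contest and equilibrium, for $F$-almost every $s$:
\begin{enumerate}[label=(\roman*)]
\item $U_m(\theta)=0$ for all $\theta\in[0,s]$;
\item the new hire's payoff is zero, and the manager's effort is deterministic;
\item either the best candidate is hired, or the new hire exerts no effort.
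\end{enumerate}
\end{proposition}

Part (i) is a version of the insulation that tenure provides in \citet{Carmichael1988}. If the manager loses from a stronger rival, she will not hire him. If she gains, the gain could be used to buy more effort.

\section{Optimal Seniority}

The \emph{priority contest} is
\begin{equation}\label{eq:priority}
p(e_m,e_n)=\min\left\{1,\ \frac{c(e_m)/\theta_m}{\alpha(e_m+e_n)}\right\}.
\end{equation}
The manager holds a senior claim with face value $c(e_m)/\theta_m$, and the new hire is the residual claimant. Payoffs are
\[
u_m=-\big(\rho(e_m)-\alpha e_n\big)^+,\qquad u_n=\big(\alpha e_n-\rho(e_m)\big)^+-c(e_n)/\theta .
\]
At $e_m=\phi(R^*(\theta))$ and $e_n=z(\theta)$, both agents earn zero and neither can earn more. We consider the equilibrium in which they play these efforts and the manager hires the best candidate. Its output is
\[
Y^*(s)=z(s)+\phi(R^*(s))=Y_{\Psi^*}(s).
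\]

For $q>0$, the \emph{priority contest with standard $q$} adds two clauses. If $e_m<\phi(0)$, the new hire receives the whole prize. If $e_m\geq\phi(0)$ and $e_n<q$, the manager receives the whole prize. Otherwise \eqref{eq:priority} applies.

\begin{proposition}\label{prop:priority}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In every equilibrium of every contest, $\int_0^rY(s)\,ds\leq\int_0^rY^*(s)\,ds$ for all $r\in[0,\bar\theta]$. Hence the priority contest is optimal whenever $F$ has a nonincreasing density on $(0,\bar\theta]$.
\item Suppose that $F$ has a continuously differentiable density $f$ on $[0,\bar\theta]$. The priority contest, with the equilibrium above, is optimal if and only if
\begin{equation}\label{eq:condition}
sf'(s)\ \leq\ \alpha\phi'(R^*(s))\,f(s)
\end{equation}
for all $s\in(0,\bar\theta)$.
\item Let $\hat s\in(0,\bar\theta]$. Suppose that $F$ has a density $f$ that is continuously differentiable on each of $[0,\hat s]$ and $[\hat s,\bar\theta]$, possibly with a jump at $\hat s$. If $sf'(s)\geq\alpha\phi'(0)f(s)$ on $(0,\hat s)$ and \eqref{eq:condition} holds on $(\hat s,\bar\theta)$, then a priority contest with a standard is optimal. The same is true if $F$ is a point mass at $\hat s$.
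\end{enumerate}
\end{proposition}

A standard raises the effort of candidates who can just meet it and drives weaker ones out. It also destroys rents that would have financed the manager's effort. Removing efforts from the menu therefore pays only if the density rises quickly enough somewhere, and \eqref{eq:condition} gives the exact rate.

\begin{example*}[Quadratic Costs]
If $c(e)=e^2/2$, then $z(s)=\alpha s$, $R^*(s)=\alpha^2s/2$, and $\phi(R)=\alpha\theta_m+\sqrt{\alpha^2\theta_m^2+2\theta_mR}$. Hence
\[
Y^*(s)=\alpha\left(s+\theta_m+\sqrt{\theta_m(s+\theta_m)}\right).
\]
The square root is the gain over piece rates. Condition~\eqref{eq:condition} reads $sf'(s)\leq f(s)\sqrt{\theta_m/(s+\theta_m)}$, and $\alpha\phi'(0)=1$. Part (iii) therefore covers uniform distributions bounded away from zero, triangular distributions on $[0,\bar\theta]$ with a positive mode, and the maximum of two or more independent uniform draws from $[0,\bar\theta]$.
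\end{example*}

\begin{remark}\label{rem:mixing}
If the new hire's equilibrium effort is deterministic and continuous in $\theta\in[0,\bar\theta]$, then $Y(s)\leq Y^*(s)$ for every $s$. No such contest beats the priority contest, even when the principal knows the pool. On the other hand, with quadratic costs there are distributions $F$ for which the new hire must randomize in every optimal contest and equilibrium. Mixed strategies therefore cannot be left out of Proposition~\ref{prop:optimal}.
\end{remark}

The priority contest relies on exact measurement and on the manager's indifference. Neither is essential. For $\epsilon\in(0,\alpha)$, give her a share $\epsilon$ of output outright and apply the priority rule to the rest of the prize:
\[
p^\epsilon(e_m,e_n)=\frac{\epsilon}{\alpha}+\min\left\{1-\frac\epsilon\alpha,\ \frac{c(e_m)/\theta_m}{\alpha(e_m+e_n)}\right\}.
\]
Let $(\xi_m,\xi_n)$ be any vector of evaluation errors, independent of output. Applying the rule to noisy evaluations yields the contest
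\[
p^{\epsilon,\sigma}(e_m,e_n)=\E\big[p^\epsilon\big((e_m+\sigma\xi_m)^+,(e_n+\sigma\xi_n)^+\big)\big].
\]

\begin{proposition}\label{prop:robust}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently small $\epsilon$, the contest $p^\epsilon$ has a unique equilibrium. In it, $U_m$ is strictly increasing, so the best candidate is hired. As $\epsilon\to0$, output converges to $Y^*$ uniformly on $[0,\bar\theta]$.
\item For every $\eta>0$, there are $\epsilon,\bar\sigma>0$ such that, for all $\sigma\leq\bar\sigma$, the contest $p^{\epsilon,\sigma}$ has an equilibrium, and every equilibrium satisfies $\theta^*(s)\geq s-\eta$ and $|Y(s)-Y^*(s)|\leq\eta$ for all $s$.
\end{enumerate}
\end{proposition}

\section{Optimal Head Start}

We now examine head starts in the same small-noise limit. We let the principal know $s$. To include the setting of \citet{XiaoZaman2026}, we also allow the weakest candidate to have a small positive ability.

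\begin{proposition}\label{prop:headstart}
Let $c(e)=e^2/2$, and fix $s\in(0,\bar\theta]$ and a continuous distribution function $G$. Consider tournaments as in Example~\ref{ex:headstart} with noise $\sigma_k\to0$ and candidate pools $[\underline\theta_k,s]$, where $0\leq\underline\theta_k\to0$.
\begin{enumerate}[label=(\roman*)]
\item For any head starts $h_k$ and any equilibria, the smaller of the two expected efforts tends to zero, and expected output $Y_k$ satisfies
\[
\limsup_k Y_k\ \leq\ \alpha\max\{s,2\theta_m\}\ <\ Y^*(s).
\]
\item Suppose that $s<2\theta_m$. The supremum of expected output over head starts and equilibria converges to $2\alpha\theta_m$. Along every sequence whose output converges to this value, $h_k\to-2\alpha\theta_m$ and the ability of the new hire tends to zero.
\end{enumerate}
\end{proposition}

When evaluation is precise, a rival who is sure to lose does not work. At the lowest effort that the manager ever chooses, she therefore beats only idle rivals, and the prize she wins contains none of their output. She does better by hiring someone who is always idle. The exception is a handicap so large that she gives up, in which case only the new hire works. A senior claim avoids the problem because both agents can be paid at the same time.

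\begin{example*}[Quadratic Costs]
Let $\theta_m=1$ and $s\sim\operatorname{Unif}[0,1]$. Expected output is $1.5\alpha$ under piece rates. For each $s>0$, the best head start yields $2\alpha$ in the small-noise limit. The priority contest is optimal and yields $[\frac32+\frac23(2\sqrt2-1)]\alpha\approx2.72\alpha$.
\end{example*}

\section{Optimal Payout Ratio}\label{sec:payout}

The principal chooses $\alpha$ to maximize $1-\alpha$ times the value of \eqref{eq:program}.

\begin{proposition}\label{prop:payout}
Let $c(e)=e^2/2$. For every $F$, the optimal payout ratio is $\alpha^*=1/2$. If $F$ has a nonincreasing density on $(0,\bar\theta]$, the principal's profit is
\[
\frac14\,\E\left[s+\theta_m+\sqrt{\theta_m(s+\theta_m)}\right].
\]
If $F$ is a point mass at $s>0$, the profit is $(s+\theta_m)/2$, which is the most that any contest could earn even if the principal did the hiring.
\end{proposition}

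With quadratic costs and exact measurement, discretion is thus costly only because the pool is private. For comparison, the optimal contract in Proposition~2 of \citet{XiaoZaman2026}, where the pool is known but evaluation is noisy, earns less than $(s+\theta_m)/4$.\footnote{Their profit equals $s/(1+\sqrt{1-2\theta_m/M})^2$, where $\theta_m\leq s$ and the uniform noise has width $M>(1+\sqrt2)s$. Put $r=\theta_m/s$. The concave function $1+\sqrt{1-2(\sqrt2-1)r}$ and the convex function $2/\sqrt{1+r}$ agree at $r=0$ and $r=1$, so the first is at least the second on $[0,1]$. The bound follows.}

\section{Conclusion}

When one contestant selects the other and the prize is a share of their output, contest design reduces to a delegation problem. The manager's option to hire a weaker rival limits the new hire's incentives to those of a piece rate with a restricted menu. Competition remains valuable because it turns his rent into her effort. Under a nonincreasing density and exact measurement, the best way to do this is to give her a senior claim on the prize. With quadratic costs and precise evaluation, a head start cannot do the same.

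Three limits of the analysis deserve mention. First, the rule is fixed before the manager sees the candidates. The contests we construct all give her a payoff of zero, so if she could choose among them after seeing $s$, she would be willing to pick the one that is optimal for that pool. Second, Lemma~\ref{lem:tournament} uses the facts that there are two claimants and that the prize is linear in output. Third, at a fixed positive noise level, \eqref{eq:program} is an upper bound, and we have not determined the exact optimum.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

The function $\rho$ is strictly convex, with $\rho(0)=0$, $\rho'(0)<0$, and $\rho(e)\to\infty$. Hence $\phi(0)>0$ and $\rho'(\phi(0))>0$. It follows that $\phi$ is continuously differentiable, strictly increasing, and strictly concave on $[0,\infty)$. For $R\geq0$, $\rho(e)\leq R$ implies $e\leq\phi(R)$.

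The function $\Psi^*$ is strictly convex with derivative $\alpha z$, and $R^*(\theta)\leq\alpha z(\theta)\to0$ as $\theta\to0$. Every $\Psi\in\C$ therefore satisfies $\Psi(0)=\Psi'(0)=0$. By convexity, $0\leq\Psi'(\theta)\leq\Psi^*(\theta+1)$ and $\Psi(\theta)\leq\theta\Psi'(\theta)$.

Let $\hat\theta=\max\{\theta_m,\bar\theta\}$, and let $\bar e>0$ solve $c(\bar e)/\bar e=2\alpha\hat\theta$. We write $\delta_e$ for the point mass at $e$. Part (i) of the next lemma extends the effort bound of \citet{XiaoZaman2026} to mixed strategies.

\begin{lemma}\label{lem:prelim}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In every Nash equilibrium of $\Gamma(\theta)$, efforts lie in $[0,\bar e]$ almost surely, and $K(\theta)\leq2\alpha\bar e\theta$.
\item If $(\mu,\nu)$ and $(\mu',\nu')$ are Nash equilibria of $\Gamma(\theta)$, so is $(\mu,\nu')$.
\item Let $p_k\to p$ uniformly on $[0,\bar e]^2$ with $p$ continuous, and let $\theta_k\to\theta$. Every weak limit of Nash equilibria of $\Gamma(\theta_k)$ under $p_k$ is a Nash equilibrium of $\Gamma(\theta)$ under $p$, and the manager's payoff converges accordingly.
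\item A continuous contest has an equilibrium. This remains true for pools of the form $[\underline\theta,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B$ be the larger of the two expected efforts. By $U_m+U_n\geq0$ and Jensen's inequality, $c(B)/\hat\theta\leq2\alpha B$, so $B\leq\bar e$. Against a rival whose expected effort is at most $\bar e$, an effort $e>\bar e$ earns at most $2\alpha e-c(e)/\hat\theta<0$. Such efforts are therefore not used. The bound on $K$ follows from $U_n\geq0$.

(ii) Let $\Phi=u_m-\alpha e_n+c(e_n)/\theta$. By \eqref{eq:sum}, $u_n=-\Phi-\rho(e_m)$. The Nash equilibria are thus the saddle points of $\Phi$, and saddle points are interchangeable.

(iii) The manager's payoff functions converge uniformly on $[0,\bar e]^2$ to a continuous function. So do the new hire's if $\theta>0$. The best-response inequalities on $[0,\bar e]$ pass to the limit, and larger efforts are unprofitable. If $\theta=0$, part (i) shows that the new hire's limit strategy is $\delta_0$.

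(iv) A game with compact metric action spaces and continuous payoffs has a mixed equilibrium \citep{Glicksberg1952}. Apply this with efforts restricted to $[0,\bar e]$; larger efforts are again unprofitable. By (iii), the Nash equilibrium correspondence has a compact graph. Select measurably, for each $\theta$, a Nash equilibrium that is best for the manager. Then $U_m$ is upper semicontinuous, so it attains a maximum on every pool. Let her hire the largest maximizer.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:tournament} and~\ref{lem:hiring}}

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
Taking expectations in \eqref{eq:sum} gives
\begin{equation}\label{eq:account}
U_m(\theta)+U_n(\theta)=-\E_{\mu_\theta}[\rho]+\alpha x(\theta)-K(\theta)/\theta .
\end{equation}
Now consider the profile $(\mu_\theta,\nu_{\theta'})$ in $\Gamma(\theta)$. The manager's payoff function does not depend on her rival's ability, and $\mu_{\theta'}$ is a best response to $\nu_{\theta'}$. Hence she earns at most $U_m(\theta')$. The new hire earns at most $U_n(\theta)$, because $\nu_\theta$ is a best response to $\mu_\theta$. By \eqref{eq:sum},
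\[
U_m(\theta')+U_n(\theta)\geq-\E_{\mu_\theta}[\rho]+\alpha x(\theta')-K(\theta')/\theta .
\]
Subtracting \eqref{eq:account} gives \eqref{eq:ic}.

For $0<\theta'<\theta$, adding \eqref{eq:ic} to the same inequality with the abilities interchanged gives $K(\theta)\geq K(\theta')$. Also, $K(0)=0$. Finally, by \eqref{eq:ic}, $T(\theta)-K(\theta)/\theta$ is a convex function of $1/\theta$ with subgradient $-K(\theta)$. Its increment from $\theta'$ to $\theta$ is therefore $\int_{\theta'}^\theta K(r)r^{-2}\,dr$, which is \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hiring}]
By \eqref{eq:ic} and $\theta\in\Theta^*$,
\[
\alpha[x(\theta)-x(\theta')]-\frac{K(\theta)-K(\theta')}{\theta}\ \geq\ U_m(\theta)-U_m(\theta')\ \geq\ 0 .
\]
Since $K$ is nondecreasing, $x(\theta)\geq x(\theta')$. The display is \eqref{eq:down} for $r=\theta$, and $x(\theta)\geq x(\theta')$ extends it to all $r\geq\theta$.
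\end{proof}

\subsection{Proof of Proposition~\ref{prop:frontier}}

\begin{proof}[Proof of (i)]
Define
\[
\Psi(r)=\sup_{\theta'\in\Theta^*}\{\alpha r\,x(\theta')-K(\theta')\},\qquad r\geq0 .
\]
Each term is an expectation of $\alpha re-c(e)$, so $\Psi\leq\Psi^*$. The term with $\theta'=0$ is zero, so $\Psi\geq0$. As a supremum of affine functions, $\Psi$ is convex. Thus $\Psi\in\C$.

Fix $s$ and let $\theta=\theta^*(s)\in\Theta^*$. For $r\geq s$, inequality \eqref{eq:down} shows that the terms with $\theta'<\theta$ can be dropped from the supremum. By Lemma~\ref{lem:hiring}, each remaining term has slope at least $\alpha x(\theta)$. Hence $\Psi(r)\geq\Psi(s)+\alpha x(\theta)(r-s)$ for $r\geq s$, and
\begin{equation}\label{eq:hirebound}
x(\theta)\leq\Psi'(s)/\alpha .
\end{equation}
Next, Jensen's inequality, \eqref{eq:account}, and $\theta\leq s$ give
\begin{equation}\label{eq:chain}
\begin{aligned}
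\rho(\E_{\mu_\theta}[e_m])\leq\E_{\mu_\theta}[\rho]
&=\alpha x(\theta)-K(\theta)/\theta-U_m(\theta)-U_n(\theta)\\
&\leq\alpha x(\theta)-K(\theta)/s\ \leq\ \Psi(s)/s .
\end{aligned}
\end{equation}
Therefore $\E_{\mu_\theta}[e_m]\leq\phi(\Psi(s)/s)$. Adding \eqref{eq:hirebound} gives $Y(s)\leq Y_\Psi(s)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\Psi\in\C$. For $\theta\in[0,\bar\theta]$, set
\[
x(\theta)=\Psi'(\theta)/\alpha,\qquad K(\theta)=\theta\Psi'(\theta)-\Psi(\theta),\qquad R(\theta)=\Psi(\theta)/\theta .
\]
The line $r\mapsto\alpha r\,x(\theta)-K(\theta)$ supports $\Psi$ at $\theta$, so
\begin{equation}\label{eq:support}
\alpha r\,x(\theta)-K(\theta)\leq\Psi(r)\leq\Psi^*(r)\qquad\text{for all }r\geq0 .
\end{equation}

(1) \emph{Strategies.} The manager chooses $\phi(R(\theta))$. If $x(\theta)=0$, then $\Psi(\theta)=K(\theta)=0$, and the new hire chooses zero. Suppose that $x(\theta)>0$. Taking $r=c'(x(\theta))/\alpha$ in \eqref{eq:support} gives $K(\theta)\geq c(x(\theta))$. Since $c(q)/q$ increases continuously to infinity, there is a unique $q(\theta)\geq x(\theta)$ with $c(q(\theta))/q(\theta)=K(\theta)/x(\theta)$. The new hire chooses $q(\theta)$ with probability $x(\theta)/q(\theta)$, and zero otherwise. Then $\E[e_n]=x(\theta)$ and $\E[c(e_n)]=K(\theta)$. Because $\Psi(\theta)\geq0$, we have $K(\theta)\leq\alpha\theta x(\theta)$, and so
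\begin{equation}\label{eq:afford}
c(q(\theta))/\theta\leq\alpha q(\theta).
\end{equation}

(2) \emph{The contest.} The function $R$ is continuous and nondecreasing, with $R(0)=0$. It is strictly increasing where it is positive. Indeed, if $R(\theta_1)=R(\theta_2)$ with $0<\theta_1<\theta_2$, then convexity makes $\Psi$ linear on $[0,\theta_2]$, and $\Psi'(0)=0$ makes it zero there. For $e\geq\phi(0)$, define
\[
\vartheta(e)=\max\{\theta\in[0,\bar\theta]:R(\theta)\leq\rho(e)\}.
\]
Then $\vartheta$ is nondecreasing, and $\vartheta(\phi(R(\theta)))\geq\theta$. Equality holds if $x(\theta)>0$, because $R$ then exceeds $R(\theta)$ to the right of $\theta$. Pay the new hire
\[
P(e_m,e_n)=
\begin{cases}
\alpha(e_m+e_n)&\text{if }e_m<\phi(0),\\
\min\{\alpha(e_m+e_n),\ c(e_n)/\vartheta(e_m)\}&\text{if }e_m\geq\phi(0),
\end{cases}
\]
where a positive number divided by zero is $\infty$, and give the rest of the prize to the manager. That is, $p=1-P/(\alpha(e_m+e_n))$, with $p(0,0)=0$. This function is nondecreasing in $e_m$. It is nonincreasing in $e_n$ because $c(e_n)/(e_m+e_n)$ is nondecreasing in $e_n$.

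(3) \emph{The new hire's incentives.} Let $\theta>0$. Against $\phi(R(\theta))$, he is paid at most $c(e_n)/\theta$, so his payoff is at most zero. He earns zero at $e_n=0$. If $x(\theta)>0$, he also earns zero at $q(\theta)$, by \eqref{eq:afford}.

(4) \emph{The manager's incentives.} An effort $e<\phi(0)$ earns at most zero. An effort $e\geq\phi(0)$ earns
\[
\E[\alpha e_n-P(e,e_n)]-\rho(e),
\]
where $\rho(e)\geq0$ and $P(e,0)=0$. This is at most zero if $x(\theta)=0$ or if $P(e,q(\theta))\geq\alpha q(\theta)$. Otherwise $P(e,q(\theta))=c(q(\theta))/r$ with $r=\vartheta(e)>0$. By \eqref{eq:support}, she then earns
\[
\alpha x(\theta)-K(\theta)/r-\rho(e)\ \leq\ R(r)-\rho(e)\ \leq\ 0 .
\]
Her prescribed effort earns $\alpha x(\theta)-K(\theta)/\theta-R(\theta)=0$.

The strategies thus form a Nash equilibrium of every $\Gamma(\theta)$, with $U_m\equiv0$. Hiring $s$ is optimal for the manager and yields output $Y_\Psi(s)$.
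\end{proof}

\subsection{Proof of Proposition~\ref{prop:optimal}}

\begin{proof}
The functions in $\C$ are uniformly bounded and uniformly Lipschitz on compact intervals. A maximizing sequence $\Psi_k$ for \eqref{eq:program} therefore has a subsequence converging locally uniformly to some $\Psi\in\C$. The right derivative of a convex function is the infimum of its right difference quotients, so $\limsup_k\Psi_k'(s)\leq\Psi'(s)$ for every $s$. The integrands are uniformly bounded on $[0,\bar\theta]$, so Fatou's lemma shows that $\Psi$ is a maximizer. Proposition~\ref{prop:frontier} then gives the first claim. If two maximizers differed on a set of positive $F$-measure, their average would do strictly better, because $\phi$ is strictly concave.

Now take an optimal contest and equilibrium, and let $\Psi$ be the function constructed in the proof of Proposition~\ref{prop:frontier}(i). Then $\Psi$ is a maximizer, and $Y(s)=Y_\Psi(s)$ for $F$-almost every $s$. At each such $s$, \eqref{eq:hirebound} and all the inequalities in \eqref{eq:chain} bind. The first inequality in \eqref{eq:chain} binds only if $\mu_\theta$ is a point mass. The second binds only if $U_m(\theta)=U_n(\theta)=0$ and either $\theta=s$ or $K(\theta)=0$. Since $\theta$ maximizes the nonnegative function $U_m$ on $[0,s]$, that function vanishes there.
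\end{proof}

\subsection{Proofs of Proposition~\ref{prop:priority} and Remark~\ref{rem:mixing}}

\begin{proof}[Proof of Proposition~\ref{prop:priority}]
(i) For $\Psi\in\C$,
\[
\int_0^rY_\Psi(s)\,ds=\frac{\Psi(r)}{\alpha}+\int_0^r\phi\!\left(\frac{\Psi(s)}s\right)ds .
\]
The right side is largest at $\Psi=\Psi^*$, so the inequality follows from Proposition~\ref{prop:frontier}(i). A nonincreasing density is a mixture of uniform densities on intervals $[0,r]$, which gives optimality.

(ii) Let $\Psi_1,\Psi_2\in\C$ and $D=\Psi_1-\Psi_2$. By concavity of $\phi$,
\[
Y_{\Psi_1}(s)-Y_{\Psi_2}(s)\geq \frac{D'(s)}{\alpha}+\phi'\!\left(\frac{\Psi_1(s)}s\right)\frac{D(s)}s .
\]
On an interval $[a,b]$ where $f$ is continuously differentiable, integration by parts gives
\begin{equation}\label{eq:parts}
\alpha\int_a^b(Y_{\Psi_1}-Y_{\Psi_2})f\,ds\ \geq\ \big[Df\big]_a^b+\int_a^b\frac{D(s)}s\,w(s)\,ds,
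\end{equation}
where $w(s)=\alpha\phi'(\Psi_1(s)/s)f(s)-sf'(s)$.

If \eqref{eq:condition} holds, take $\Psi_1=\Psi^*$ and $[a,b]=[0,\bar\theta]$. Then $D\geq0$, $D(0)=0$, and $w\geq0$, so $\Psi^*$ solves \eqref{eq:program}.

Conversely, suppose that \eqref{eq:condition} fails at $s_0$, and let $0<a<s_0<b<\bar\theta$. Take $\Psi_2=\Psi^*$. Obtain $\Psi_1\in\C$ from $\Psi^*$ by replacing it on $(a,b)$ with the maximum of its tangent lines at $a$ and $b$. Then $D<0$ on $(a,b)$ and $D=0$ elsewhere. If $a$ and $b$ are close enough to $s_0$, continuity gives $w<0$ on $(a,b)$. By \eqref{eq:parts}, $\Psi_1$ is strictly better than $\Psi^*$.

(iii) For $q>0$, let
\[
\Psi_q(\theta)=\max_{e\in\{0\}\cup[q,\infty)}\{\alpha\theta e-c(e)\},
\]
and let $z_q(\theta)$ be the largest maximizer. Then $\Psi_q\in\C$ and $\Psi_q'=\alpha z_q$.

(1) \emph{The priority contest with standard $q$ attains $Y_{\Psi_q}$.} Put $R=\Psi_q(\theta)/\theta$, and consider the profile $(\phi(R),z_q(\theta))$. Against $\phi(R)$, the new hire is paid nothing if $e_n<q$, and earns $(\alpha e_n-R)^+-c(e_n)/\theta\leq0$ if $e_n\geq q$. He earns zero at $z_q(\theta)$. If $z_q(\theta)\geq q$, the manager is never paid more than her cost. At $\phi(R)$ she is paid exactly her cost, since $R\leq\alpha z_q(\theta)$. If $z_q(\theta)=0$, then $R=0$. She is then paid nothing below $\phi(0)$ and earns $-\rho(e)\leq0$ at $e\geq\phi(0)$, with equality at $\phi(0)$. The profile is thus a Nash equilibrium with $U_m=0$, and hiring the best candidate is optimal for her.

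(2) \emph{Single crossing.} Let $\Psi$ solve \eqref{eq:program}. Since $0\leq\Psi(\hat s)\leq\Psi^*(\hat s)$, there is $q\geq z(\hat s)>0$ such that the line $\ell(\theta)=\alpha\theta q-c(q)$ satisfies $\ell(\hat s)=\Psi(\hat s)$. This line is tangent to $\Psi^*$ at $\theta_1=c'(q)/\alpha\geq\hat s$. Moreover, $\Psi_q=\max\{0,\ell\}$ on $[0,\theta_1]$, and $\Psi_q=\Psi^*$ on $[\theta_1,\infty)$.

The convex function $\Psi-\ell$ is zero at $\hat s$ and nonpositive at $\theta_1$. Hence $\Psi\leq\Psi_q$ on $[\hat s,\infty)$, with equality at $\hat s$. It follows that $\Psi'(\hat s)\leq\Psi_q'(\hat s)=\alpha q$. For $\theta\leq\hat s$, convexity now gives
\[
\Psi(\theta)\geq\Psi(\hat s)+\Psi'(\hat s)(\theta-\hat s)\geq\ell(\theta),
\]
so $\Psi\geq\Psi_q$ on $[0,\hat s]$.

(3) \emph{Comparison.} Step (2) gives $Y_{\Psi_q}(\hat s)\geq Y_\Psi(\hat s)$, which settles the case of a point mass. Otherwise, apply \eqref{eq:parts} with $\Psi_1=\Psi_q$ and $\Psi_2=\Psi$ on $[0,\hat s]$ and on $[\hat s,\bar\theta]$. We have $D(0)=D(\hat s)=0$ and $D(\bar\theta)\geq0$. Also,
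\[
\phi'(R^*(s))\leq\phi'(\Psi_q(s)/s)\leq\phi'(0).
\]
Thus $D\leq0$ and $w\leq0$ on the first interval, while $D\geq0$ and $w\geq0$ on the second. Both right sides of \eqref{eq:parts} are nonnegative, so $\Psi_q$ solves \eqref{eq:program}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mixing}]
For the first claim, let $\theta=\theta^*(s)$. If $x(\theta)>z(\theta)$, then continuity and $x(0)=0$ give $\theta'<\theta$ with $x(\theta')=z(\theta)$. Since $K=c(x)$, this contradicts \eqref{eq:down} at $r=\theta$. Hence $x(\theta)\leq z(s)$. By \eqref{eq:chain}, the manager's expected effort is at most $\phi(R^*(s))$.

For the second claim, let $c(e)=e^2/2$ and $\Psi_1=\max\{\Psi^*/2,\Psi_q\}$ with $q=z(\bar\theta)$. Then $\Psi_1\in\C$, $\Psi_1(\bar\theta)=\Psi^*(\bar\theta)$, and $\Psi_1=\Psi^*/2$ near zero. Let $f$ be the positive density on $(0,\bar\theta]$ that solves $sf'(s)=\alpha\phi'(\Psi_1(s)/s)f(s)$. It is increasing and hence bounded, and $w=0$. Applying \eqref{eq:parts} on $[a,\bar\theta]$ and letting $a\to0$ shows that $\Psi_1$ solves \eqref{eq:program}. By Proposition~\ref{prop:optimal} and continuity, every maximizer equals $\Psi_1$ on $[0,\bar\theta]$. In an optimal contest and equilibrium, \eqref{eq:hirebound} and \eqref{eq:chain} bind for almost every $s$. For almost every small $s$, the new hire therefore has $x=\alpha s/2$ and $K=\alpha^2s^2/4>c(x)$, so he randomizes.
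\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}}

\begin{proof}
(i) Let $\beta=\alpha-\epsilon$, and define $\rho_\beta$, $\phi_\beta$, $z_\beta$, and $R^*_\beta$ with $\beta$ in place of $\alpha$. Under $p^\epsilon$,
\[
u_m=\epsilon e_m+\alpha e_n-\max\{\rho_\beta(e_m),\beta e_n\},\qquad
u_n=\big(\beta e_n-\rho_\beta(e_m)\big)^+-c(e_n)/\theta .
\]
As $\epsilon\to0$, we have $\rho_\beta'(\phi_\beta(0))\to\rho'(\phi(0))>0$. Take $\epsilon$ small enough that $\epsilon<\rho_\beta'(\phi_\beta(0))$, and define
\[
e^\circ(\theta)=\phi_\beta(R^*_\beta(\theta)),\qquad \pi(\theta)=\frac{\epsilon}{\rho_\beta'(e^\circ(\theta))}\in(0,1).
\]
Let $\nu^\circ_\theta$ put probability $\pi(\theta)$ on zero and the rest on $z_\beta(\theta)$. We show that $(\delta_{e^\circ(\theta)},\nu^\circ_\theta)$ is the unique Nash equilibrium of $\Gamma(\theta)$.

If $\theta=0$, the manager maximizes $\epsilon e-\rho_\beta(e)^+$, whose unique maximizer is $\phi_\beta(0)=e^\circ(0)$.

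Let $\theta>0$. Against $e^\circ(\theta)$, the new hire's best responses are exactly $0$ and $z_\beta(\theta)$. Against any distribution on these two points, the manager's payoff is concave. Since $0<\rho_\beta(e^\circ(\theta))<\beta z_\beta(\theta)$, near $e^\circ(\theta)$ her payoff equals $\epsilon e-\lambda\rho_\beta(e)$ plus a constant, where $\lambda$ is the probability of zero effort. Hence $e^\circ(\theta)$ is a best response if and only if $\lambda=\pi(\theta)$, and it is then the only one. The profile is therefore a Nash equilibrium. If $(\mu,\nu)$ is any Nash equilibrium, so is $(\mu,\nu^\circ_\theta)$ by Lemma~\ref{lem:prelim}(ii). This forces $\mu=\delta_{e^\circ(\theta)}$, and then $\nu=\nu_\theta^\circ$.

As $\theta$ rises, $z_\beta$ strictly increases and $\pi$ decreases. Thus $\nu^\circ_\theta$ increases in the sense of first-order stochastic dominance, and its mean strictly increases. Since $u_m-\epsilon e_n$ is nondecreasing in $e_n$, the manager's maximal payoff $U_m$ is strictly increasing. Output is $e^\circ(s)+(1-\pi(s))z_\beta(s)$. This expression is jointly continuous in $(\epsilon,s)$, including at $\epsilon=0$, where it equals $Y^*(s)$. Uniform convergence follows.

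(ii) Fix $\epsilon$ as in (i), with output within $\eta/2$ of $Y^*$. The function $p^\epsilon$ is bounded and continuous; continuity at the origin follows from $c'(0)=0$. Hence $p^{\epsilon,\sigma}$ is continuous and converges to $p^\epsilon$ uniformly on $[0,\bar e]^2$ as $\sigma\to0$. Equilibria exist by Lemma~\ref{lem:prelim}(iv).

Suppose that the conclusion fails along a sequence $\sigma_k\to0$, at pools $s_k$ with hires $\theta_k$. Pass to a subsequence with $s_k\to s$ and $\theta_k\to\theta\leq s$. By Lemma~\ref{lem:prelim}(i) and (iii) and uniqueness, play in $\Gamma(\theta_k)$ and $\Gamma(s_k)$ converges to play in $\Gamma(\theta)$ and $\Gamma(s)$ under $p^\epsilon$. The manager weakly prefers $\theta_k$ to $s_k$, so $U_m(\theta)\geq U_m(s)$ under $p^\epsilon$. Hence $\theta=s$. Output then converges to a number within $\eta/2$ of $Y^*(s)=\lim_kY^*(s_k)$, a contradiction.
\end{proof}

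\subsection{Proof of Proposition~\ref{prop:headstart}}

\begin{proof}
Let $\theta_k$ be the ability hired in tournament $k$, and let $(\mu_k,\nu_k)$ be the play that follows. By Lemma~\ref{lem:prelim}(i), every subsequence has a further subsequence along which $h_k\to h\in[-\infty,\infty]$, $\theta_k\to\theta$, $(\mu_k,\nu_k)\to(\mu,\nu)$ weakly, and the equilibrium payoffs converge to some $V_m,V_n\geq0$. It suffices to study such limits. If $\theta=0$, then $\nu=\delta_0$ by the same lemma.

(1) \emph{Limit incentives.} Define each agent's payoff without noise, with ties resolved in that agent's favor:
\begin{align*}
v_m(e)&=\alpha\int_{\{e_n\leq e+h\}}(e+e_n)\,d\nu(e_n)-\frac{e^2}{2\theta_m},\\
v_n(e)&=\alpha\int_{\{e_m+h\leq e\}}(e_m+e)\,d\mu(e_m)-\frac{e^2}{2\theta}\qquad(\text{if }\theta>0).
\end{align*}
By Skorokhod's theorem, we may represent the two agents' efforts by independent sequences that converge almost surely. The manager's winning probability tends to one if the limit efforts satisfy $e_n<e_m+h$, and to zero if $e_n>e_m+h$. Fatou's lemma gives $V_m\leq\int v_m\,d\mu$. Applying it to a deviation $e'>e$ and letting $e'\downarrow e$ gives $V_m\geq v_m(e)$ for every $e$. The same argument applies to the new hire if $\theta>0$. Hence
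\begin{equation}\label{eq:limitbr}
v_m\leq V_m\text{ with equality $\mu$-a.e.},\qquad v_n\leq V_n\text{ with equality $\nu$-a.e.\ if }\theta>0 .
\end{equation}
If $\theta>0$, then $V_m+V_n$ is the expected prize less expected costs under $(\mu,\nu)$. It also equals $\int v_m\,d\mu+\int v_n\,d\nu$, which counts the prize twice at ties. Therefore
\begin{equation}\label{eq:noties}
(\mu\times\nu)\{e_n=e_m+h,\ e_m+e_n>0\}=0\qquad\text{if }\theta>0 .
\end{equation}

(2) \emph{Hiring the weakest candidate.} By Lemma~\ref{lem:prelim}(i), the effort of candidate $\underline\theta_k$ tends to zero in probability. The manager could hire him and choose any $e'>e$. Letting $k\to\infty$ and then $e'\downarrow e$,
\begin{equation}\label{eq:weakest}
V_m\geq\alpha e-\frac{e^2}{2\theta_m}\qquad\text{for all }e\geq0\text{ with }e+h\geq0 .
\end{equation}
In particular, $V_m=0$ implies $h\leq-2\alpha\theta_m$.

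(3) \emph{If $\nu\neq\delta_0$, then $V_m=0$.} In this case $\theta>0$. Let $a$ be the smallest point in the support of $\mu$. Since $v_m$ is right-continuous, \eqref{eq:limitbr} gives $v_m(a)=V_m$. An effort $e_n$ with $0<e_n\leq a+h$ can at best tie. By \eqref{eq:noties}, $\nu$-almost every such effort has $v_n(e_n)<0\leq V_n$. By \eqref{eq:limitbr}, $\nu$ puts no mass on these efforts. If $V_m>0$, it follows that $a>0$, $a+h\geq0$, and
\[
V_m=\alpha a\,\nu(\{0\})-\frac{a^2}{2\theta_m}<\alpha a-\frac{a^2}{2\theta_m}.
\]
This contradicts \eqref{eq:weakest}.

(4) \emph{If $\nu\neq\delta_0$, then $\mu=\delta_0$ and $\nu=\delta_{\alpha\theta}$.} By steps (2) and (3), $h\leq-2\alpha\theta_m$. Take $e>0$. If $e+h<0$, then $v_m(e)<0$. Otherwise,
\[
v_m(e)\leq\alpha(2e+h)\,\nu([0,e+h])-\frac{e^2}{2\theta_m},
\qquad
0<\alpha(2e+h)\leq2\alpha e-2\alpha^2\theta_m\leq\frac{e^2}{2\theta_m}.
\]
The last two inequalities both bind only if $e=-h=2\alpha\theta_m$, and then $\nu([0,e+h])=\nu(\{0\})<1$. Hence $v_m(e)<0$ for all $e>0$, and $\mu=\delta_0$. Since $h<0$, we then have $v_n(e)=\alpha e-e^2/(2\theta)$, so $\nu=\delta_{\alpha\theta}$.

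(5) \emph{Proof of (i).} If $\nu\neq\delta_0$, the manager's limit effort is zero, and limit output is $\alpha\theta\leq\alpha s$. If $\nu=\delta_0$, then $0\leq V_m=v_m(e)\leq\alpha e-e^2/(2\theta_m)$ for $\mu$-almost every $e$, so $\mu$ is supported on $[0,2\alpha\theta_m]$. Finally, $Y^*(s)>\alpha(s+2\theta_m)$.

(6) \emph{Proof of (ii).} Fix $H\in(0,2\alpha\theta_m)$ and set $h_k=-H$. Equilibria exist by Lemma~\ref{lem:prelim}(iv). In every limit, \eqref{eq:weakest} gives $V_m>0$. Since $v_m(e)\leq0$ for $e<H$, limit output is at least $H$. Letting $H\uparrow2\alpha\theta_m$ and using (i) shows that the supremum of output converges to $2\alpha\theta_m$.

Now take any sequence whose output converges to $2\alpha\theta_m>\alpha s$. By step (5), every limit has $\nu=\delta_0$ and $\mu=\delta_{2\alpha\theta_m}$. Then $V_m=v_m(2\alpha\theta_m)\geq0$ requires $h\geq-2\alpha\theta_m$ and $V_m=0$. By step (2), $h=-2\alpha\theta_m$. The agents therefore tie with probability one at a positive prize, and \eqref{eq:noties} implies $\theta=0$.
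\end{proof}

\subsection{Proof of Proposition~\ref{prop:payout}}

\begin{proof}
With quadratic costs, write $\Psi=\alpha^2\psi$. Then $\Psi\in\C$ if and only if $\psi$ is convex and $0\leq\psi(\theta)\leq\theta^2/2$. Moreover,
\[
Y_\Psi(s)=\alpha\left[\psi'(s)+\theta_m+\sqrt{\theta_m^2+2\theta_m\psi(s)/s}\right].
\]
The value of \eqref{eq:program} is thus $\alpha$ times a positive constant, and profit is maximized at $\alpha=1/2$. The formula for a nonincreasing density follows from Proposition~\ref{prop:priority}(i).

In any Nash equilibrium of $\Gamma(\theta)$ with $\theta\leq s$, expected costs are at most the expected prize. By Jensen's inequality and the Cauchy--Schwarz inequality, expected output $Y$ satisfies $Y^2/(2(s+\theta_m))\leq\alpha Y$. Hence $Y\leq2\alpha(s+\theta_m)$, whoever does the hiring. The standard $q=2\alpha s$ has $z_q(s)=2\alpha s$ and $\Psi_q(s)=0$. It therefore yields $2\alpha s+\phi(0)=2\alpha(s+\theta_m)$, and at $\alpha=1/2$ the profit is $(s+\theta_m)/2$.
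\end{proof}

\singlespacing
\end{document}
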